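# Short Proofs for Zero-Error Function Computation through a Broadcasting Relay

Claude

*Autonomous unpublished manuscript*

**Abstract.** A relay observes an i.i.d. pair of finite-alphabet sources $(X,Y)$ and broadcasts one prefix-free message. Two nodes, one knowing $X$ and the other knowing $Y$, must recover $Z=f(X,Y)$ without error. Ravi and Dey showed that the optimal expected rate is $\max\{H(Z|X),H(Z|Y)\}$ by correcting the errors of a Slepian–Wolf code. We give a direct proof. The two nodes make repeated guesses from common random points, and the relay names the first round in which both are right. The success probability of a round is bounded by a ratio of two areas, and no typical sets, bins or error events are needed. We also reprove their single-letter zero-error inner bound for the bidirectional relay network with unrestricted inputs, without the covering lemma, the Markov lemma or any fallback transmission.

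**Index Terms:** Function computation, zero-error source coding, correlated sampling.

## I. Introduction

Zero-error variable-length codes are often built in two steps. One first constructs a code that fails rarely, and then sends uncoded the inputs on which it fails. Such a proof contains a full error analysis as well as the correction. In a network, it must also follow every combination of coded and uncoded messages.

We consider two problems that Ravi and Dey [1] treated in this way. In both, nodes A and B observe finite-alphabet i.i.d. sources $X$ and $Y$, and each wants $Z=f(X,Y)$. In the *broadcast function network* (BFN), a relay C knows both sources and sends one message to A and B. In the *relay network* (RN), C knows only what A and B have first sent to it.

The principal rate characterization of [1], its Theorem 1, is that the optimal zero-error rate of the BFN is $\max\{H(Z|X),H(Z|Y)\}$. The proof there bins the sequences $z^n$ at random and lists four failure events for joint typicality decoding. It bounds their probabilities by the Slepian–Wolf analysis [2] and adds a second code for the failures. Sun and Jafar [3] use the same kind of correction for computation broadcast. The special case of exchanging the sources has also been treated through types and bipartite edge coloring [4], and through perfect graphs and complementary graph entropy [5].

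Our proof is based on guessing. Suppose A guesses $z^n$ according to $p(z^n|x^n)$ and B guesses according to $p(z^n|y^n)$. If they guess independently, the chance that both are right is the *product* of these numbers. If they use the same random points, it is at least half their *minimum*. The number of the first successful round therefore costs about the larger of the two self-informations, and the relay sends only this number.

For the RN, Theorem 3 of [1] is a single-letter inner bound under the unrestricted input requirement of Alon and Orlitsky [6]. Its proof, which follows Shayevitz [7], uses robust typicality with three nested tolerances, the covering and Markov lemmas, and a fallback at each encoder. We again send the index of a first success. We define success so that the selected codeword has exactly the desired distribution, which leaves nothing to correct.

The devices we use are known, and we prove the forms that we need.

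- The coupling of the guesses is *correlated sampling*, due to Broder [8], Kleinberg and Tardos [9], and Holenstein [10]; see [11]. Braverman and Rao [12] combined it with hashing, and Li and Anantharam [13] used a related Poisson coupling, to obtain codes with small error.
- Sending the index of an accepted sample is standard in channel simulation [14], [15]. Our code for the integers is the power-law code used in [15].
- Drawing a likelihood ratio first and then sampling conditionally on it appears in Sriramu and Wagner [16]. A precursor based on types is [17].

What we add is the repetition of correlated sampling until both decoders are right, and the use of exact sampling for the relay bound. We have not found either proof in the literature.

### A. Contributions and organization of the paper

- We give a self-contained proof of the BFN rate formula for all finite-alphabet sources and all functions (Theorem 1).
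- We give a self-contained proof of both parts of the RN inner bound for unrestricted inputs, including time sharing (Theorem 2).

The two theorems are due to Ravi and Dey. We do not revisit their other results, such as the $\epsilon$-error inner bound for the RN. Section II contains the definitions and Section III the statements. The proofs are in Section IV and do not depend on each other. Section V concludes.

| | Proof in [1] | Proof here |
|---|---|---|
| BFN rate | Typical sets, binning, four error events, Slepian–Wolf estimate, fallback code | One ratio of areas and the mean of a geometric variable |
| RN inner bound | Covering and Markov lemmas, three fallbacks, decoding subcases | One sampling rule for all encoders |
| Comparison of the two relay rates | Complementary graph entropy of the pentagon, a strict convexity calculation | AND and XOR of two biased bits |

*Table I: Ingredients of the proofs, apart from laws of large numbers and basic facts on prefix-free codes.*

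## II. Problem formulation and preliminaries

The pairs $(X_i,Y_i)$ are i.i.d. with law $p_{XY}$ on a finite set $\mathcal X\times\mathcal Y$. The support of $p_{XY}$ is $S_{XY}$, and $Z_i=f(X_i,Y_i)$ lies in a finite set $\mathcal Z$. Bold letters denote blocks of length $n$. On blocks, $f$ acts componentwise and $p$ denotes the product law; for example, $p(\mathbf z|\mathbf x)=\prod_i p_{Z|X}(z_i|x_i)$. Logarithms are to base 2.

### A. Zero-error function computation

All messages are words of binary prefix-free codes. The rate of a message $M$ is $E|M|/n$, where $|M|$ is its length.

*Broadcast function network.* The relay sends $M=\phi_C(\mathbf X,\mathbf Y)$. A code has zero error if, with probability one, A recovers $\mathbf Z$ from $(M,\mathbf X)$ and B recovers it from $(M,\mathbf Y)$. Let $R_0^*$ be the infimum of the rates of such codes over all $n$.

*Relay network.* Nodes A and B send $M_A=\phi_A(\mathbf X)$ and $M_B=\phi_B(\mathbf Y)$, and the relay broadcasts $M_C=\phi_C(M_A,M_B)$. Each end node decodes from $M_C$ and its own block. In an *unrestricted input scheme*, for every $(\mathbf x,\mathbf y)\in\mathcal X^n\times\mathcal Y^n$, both nodes output $f(x_i,y_i)$ at each position with $(x_i,y_i)\in S_{XY}$. In particular, such a scheme has zero error.

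A triple $(R_A,R_B,R_C)$ is achievable if it is componentwise at least the rate triple of such a scheme. By concatenation, the block length can then be taken arbitrarily large. The region $\mathcal R_{(u)}$ is the closed convex hull of the achievable triples.

### B. Graph theoretic definitions

These definitions are needed only for Theorem 2. We write $\Gamma(G)$ for the family of independent sets of a graph $G$. The confusability graph $G^f_{Y|X}$ joins $y,y'\in\mathcal Y$ if some $x$ has $(x,y),(x,y')\in S_{XY}$ and $f(x,y)\ne f(x,y')$. The graph $G^f_{X|Y}$ on $\mathcal X$ is defined symmetrically.

**Definition 1.** Let $Q$ be finite-valued. A law
$$p(q)\,p(x,y)\,p(u_1|x,q)\,p(u_2|y,q)\,p(w|u_1,u_2,q)$$
is *admissible* if, with probability one,
$$X\in U_1\in\Gamma(G^f_{X|Y}),\qquad Y\in U_2\in\Gamma(G^f_{Y|X}),\qquad (U_1,U_2)\in W\in\Gamma(\widetilde G_Q).$$
Here $\widetilde G_q$ joins $(u_1,u_2)$ and $(u_1',u_2')$ if there are $(x,y)$ and $(x',y')$ such that

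1. $p(x,y,u_1,u_2|q)>0$ and $p(x',y',u_1',u_2'|q)>0$;
2. $f(x,y)\ne f(x',y')$;
3. $(x,u_1)=(x',u_1')$ or $(y,u_2)=(y',u_2')$.

This is the graph $\widetilde{RG}^f_{U_1U_2}$ of [1], formed conditionally on $Q=q$. Forming it without conditioning can only add edges, so Theorem 2 covers that reading as well.

### C. Two elementary facts

*Sending an integer.* We have $\sum_{k\ge1}k^{-1-1/n}\le 1+\int_1^\infty t^{-1-1/n}\,dt=n+1$. By Kraft's inequality [18], the positive integers therefore have a prefix-free code $c$ with
$$|c(k)|=\left\lceil \left(1+\tfrac1n\right)\log k+\log(n+1)\right\rceil. \tag{1}$$
Thus a random integer $K$ with $E\log K\le nR+o(n)$ can be sent at rate at most $R+o(1)$.

*The larger of two sums.* Let each of $\alpha$ and $\beta$ be a sum of $n$ i.i.d. copies of a fixed finite-valued variable, with $E\alpha=na$ and $E\beta=nb$. The two sums may be dependent. Then
$$E\max\{\alpha,\beta\}\le n\max\{a,b\}+E|\alpha-na|+E|\beta-nb|= n\max\{a,b\}+O(\sqrt n), \tag{2}$$
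because both variances are $O(n)$.

## III. Results

**Theorem 1 (BFN; [1, Theorem 1]).** *For every finite-alphabet i.i.d. source $(X,Y)$ and every function $Z=f(X,Y)$,*
$$R_0^*=\max\{H(Z|X),H(Z|Y)\}.$$

**Theorem 2 (RN, inner bound; [1, Theorem 3]).**

*(a) For every such source and function, and every admissible law, $\mathcal R_{(u)}$ contains all triples with*
$$R_A\ge I(X;U_1|Q),\qquad R_B\ge I(Y;U_2|Q),$$
$$R_C\ge\min\Big\{I(W;U_1,U_2|Q),\ \max\{I(X;U_1|Q),I(Y;U_2|Q)\}\Big\}.$$

*(b) The two terms in the minimum are not comparable in general. With $Q$ constant, there is an example in which the first can be made smaller than every admissible value of the second. There is another in which the second can be made smaller than every admissible value of the first.*

## IV. Zero-error computation: Proofs of Theorems 1 and 2

### A. Proof of Theorem 1

We first describe one round of guessing.

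**Lemma 1.** *There are jointly distributed random maps $g_A:\mathcal X^n\to\mathcal Z^n$ and $g_B:\mathcal Y^n\to\mathcal Z^n$ such that, whenever $p(\mathbf x,\mathbf y)>0$ and $\mathbf z=f(\mathbf x,\mathbf y)$,*
$$\Pr\{g_A(\mathbf x)=g_B(\mathbf y)=\mathbf z\}\ \ge\ \tfrac12\min\{p(\mathbf z|\mathbf x),\,p(\mathbf z|\mathbf y)\}.$$

*Proof.* Draw a sequence of independent uniform points in $\mathcal Z^n\times[0,1]$. Measure area by counting measure times length. The histograms
$$D_{\mathbf x}=\{(\mathbf z',t):t<p(\mathbf z'|\mathbf x)\},\qquad D_{\mathbf y}=\{(\mathbf z',t):t<p(\mathbf z'|\mathbf y)\}$$
each have area 1. Let $g_A(\mathbf x)$ be the $\mathcal Z^n$-coordinate of the first point in $D_{\mathbf x}$, and let $g_B(\mathbf y)$ be that of the first point in $D_{\mathbf y}$. On blocks of probability zero, define the maps arbitrarily.

Put $m=\min\{p(\mathbf z|\mathbf x),p(\mathbf z|\mathbf y)\}$. The first point in $D_{\mathbf x}\cup D_{\mathbf y}$ is uniform on a set of area at most 2. With probability at least $m/2$ it lies in $\{\mathbf z\}\times[0,m)\subseteq D_{\mathbf x}\cap D_{\mathbf y}$. In that case it is the first point of both histograms, so both guesses are $\mathbf z$. ∎

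**The code.** Draw independent copies $(g_A^{k},g_B^{k})$, $k\ge1$, of this pair, independently of the sources. If $p(\mathbf x,\mathbf y)>0$, the relay sends $c(K)$, where
$$K=\min\{k:\ g_A^k(\mathbf x)=g_B^k(\mathbf y)=f(\mathbf x,\mathbf y)\}.$$
On the other pairs, which never occur, set $K=1$. Node A outputs $g_A^K(\mathbf x)$ and node B outputs $g_B^K(\mathbf y)$. Both are right by the definition of $K$.

**The rate.** For each pair of positive probability, $K$ is geometric with mean at most $2/m<\infty$, by Lemma 1. There are finitely many pairs, so almost every draw of the maps gives a zero-error code. Write $\log(1/m)$, evaluated at the source, as
$$J=\max\left\{\sum_{i=1}^n\log\frac1{p(Z_i|X_i)},\ \sum_{i=1}^n\log\frac1{p(Z_i|Y_i)}\right\}.$$
Jensen's inequality and (2) give
$$E\log K\le 1+EJ\le n\max\{H(Z|X),H(Z|Y)\}+O(\sqrt n). \tag{3}$$
Fix a draw that gives a zero-error code and does at least as well as this average. By (1), its rate is at most $\max\{H(Z|X),H(Z|Y)\}+o(1)$.

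**The converse.** In any zero-error code, $\mathbf Z$ is a function of $(M,\mathbf X)$. Since the code is prefix-free,
$$E|M|\ge H(M)\ge H(M|\mathbf X)\ge H(\mathbf Z|\mathbf X)=nH(Z|X).$$
The same holds with $Y$ in place of $X$. Theorem 1 follows. ∎

**Remark 1.** The equality of $R_0^*$ with the optimal fixed-length $\epsilon$-error rate, noted in [1], also follows without the Slepian–Wolf theorem. Let $R>R'>R_0^*$. Send $K$ if $K\le 2^{nR}$, and send $1$ otherwise. By Markov's inequality and the law of large numbers, the error probability averaged over the maps is at most
$$\Pr\{J>nR'\}+2^{1-n(R-R')}\to0.$$
Conversely, a fixed-length code of rate $R$ and error probability $P_e$ has $nR\ge nR_0^*-1-nP_e\log|\mathcal Z|$, by Fano's inequality at each decoder.

### B. Proof of Theorem 2

We first give a sampling rule and two lemmas.

**The sampling rule.** Let $(Q,S,V)$ be finite-valued with law $p$, and let a block $\mathbf q$ with $p(\mathbf q)>0$ be known to all nodes. Draw a codebook $\mathbf V(1),\mathbf V(2),\dots$ i.i.d. from $p(\mathbf v|\mathbf q)$. For an input $\mathbf s$ with $p(\mathbf s|\mathbf q)>0$, define on the support of $p(\mathbf v|\mathbf q)$ the ratio
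$$r(\mathbf v)=\frac{p(\mathbf v|\mathbf s,\mathbf q)}{p(\mathbf v|\mathbf q)}.$$
The encoder draws a private sample $\widetilde{\mathbf V}\sim p(\mathbf v|\mathbf s,\mathbf q)$, independently of the codebook. It selects the first codeword with the same ratio:
$$T=r(\widetilde{\mathbf V}),\qquad K=\min\{k: r(\mathbf V(k))=T\}.$$
To define the rule on all inputs, first overwrite any letter $s_i$ having $p(s_i|q_i)=0$ by a fixed letter of positive probability given $q_i$.

**Lemma 2.** *Let $p(\mathbf q,\mathbf s)>0$, and put $\pi(t)=\Pr\{T=t\mid\mathbf q,\mathbf s\}$ and $\Delta=\log(1/\pi(T))\ge0$.*

*(i) Given $(\mathbf q,\mathbf s)$, the block $\mathbf V(K)$ has law $p(\mathbf v|\mathbf s,\mathbf q)$. Moreover, $E[K\mid\mathbf q,\mathbf s,T]=T\,2^{\Delta}$.*

*(ii) If $(\mathbf Q,\mathbf S)$ has the product law, then $\log T$ is a sum of $n$ i.i.d. terms of mean $I(S;V|Q)$, and $E\Delta=O(\log n)$. Hence $E\log K\le nI(S;V|Q)+O(\log n)$.*

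*Proof.* (i) Let $\pi(t)>0$, so that $t>0$. On the set $\{r=t\}$ we have $p(\mathbf v|\mathbf s,\mathbf q)=t\,p(\mathbf v|\mathbf q)$. A codeword therefore falls in this set with probability $\pi(t)/t$. Given $T=t$, the index $K$ is geometric with mean $t/\pi(t)$. For $\mathbf v$ in this set,
$$\Pr\{\mathbf V(K)=\mathbf v\mid\mathbf q,\mathbf s\}=\pi(t)\cdot\frac{p(\mathbf v|\mathbf q)}{\pi(t)/t}=p(\mathbf v|\mathbf s,\mathbf q).$$

(ii) The triples $(Q_i,S_i,\widetilde V_i)$ are i.i.d. with law $p$, and
$$\log T=\sum_{i=1}^n\log\frac{p(\widetilde V_i|S_i,Q_i)}{p(\widetilde V_i|Q_i)}.$$
This sum depends only on how often each triple occurs. So $T$ takes at most $(n+1)^d$ values, where $d=|\mathcal Q||\mathcal S||\mathcal V|$, and $E\Delta=H(T|\mathbf Q,\mathbf S)\le d\log(n+1)$. The last claim follows from (i) and Jensen's inequality. ∎

The next lemma is the decoding observation of [19, Lemma 4] and [1, Lemma 7].

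**Lemma 3.** *On the support of an admissible law, $f(x,y)$ is determined by $(x,u_2)$, and also by $(q,x,u_1,w)$. Symmetrically, it is determined by $(y,u_1)$, and also by $(q,y,u_2,w)$.*

*Proof.* Take two tuples in the support with the same $x$ and with $f(x,y)\ne f(x,y')$. Then $y$ and $y'$ are adjacent in $G^f_{Y|X}$. No independent set contains both, so $u_2\ne u_2'$. If the tuples also share $q$ and $u_1$, then $(u_1,u_2)$ and $(u_1,u_2')$ are adjacent in $\widetilde G_q$. So $w\ne w'$, for the same reason. ∎

*Proof of part (a).* Draw $\mathbf Q$ i.i.d. from $p(q)$. Given $\mathbf Q$, draw independently a codebook for each encoder and a private sample for each of its possible inputs. All of this is independent of the sources, and each draw specifies a deterministic scheme.

**Encoding at nodes A and B.** Node A applies the rule with $(S,V)=(X,U_1)$. It selects a codeword $\mathbf U_1$ with index $K_1$ and sends $c(K_1)$. Node B applies the rule with $(Y,U_2)$, selects $\mathbf U_2$ and sends $c(K_2)$. By Lemma 2(ii) and (1), the average rates are at most $I(X;U_1|Q)+o(1)$ and $I(Y;U_2|Q)+o(1)$.

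The two selections are independent given $(\mathbf Q,\mathbf X,\mathbf Y)$. By Lemma 2(i), the tuple $(\mathbf Q,\mathbf X,\mathbf Y,\mathbf U_1,\mathbf U_2)$ thus has exactly the product law.

**Encoding at the relay.** The case is fixed in advance, according to which term attains the minimum in the theorem.

*Case 1.* The relay looks up $(\mathbf U_1,\mathbf U_2)$ and applies the rule with $S=(U_1,U_2)$ and $V=W$. It broadcasts the index of the selected codeword $\mathbf W$ using $c$. Its input has the product law, so Lemma 2(ii) and (1) bound the average rate by $I(W;U_1,U_2|Q)+o(1)$.

*Case 2.* The relay broadcasts $c(K_1+K_2)$. Let $T_j,\Delta_j$ be the variables of Lemma 2 belonging to $K_j$. Jensen's inequality, applied conditionally on $(\mathbf Q,\mathbf X,\mathbf Y,T_1,T_2)$, gives
$$
\begin{aligned}
E\log(K_1+K_2)&\le E\log\big(T_12^{\Delta_1}+T_22^{\Delta_2}\big)\\
&\le 1+E\max\{\log T_1,\log T_2\}+E\Delta_1+E\Delta_2 .
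\end{aligned}
$$
By Lemma 2(ii), (2) and (1), the average rate is at most $\max\{I(X;U_1|Q),I(Y;U_2|Q)\}+o(1)$.

**Decoding.** Each encoder has finitely many inputs. Hence, for almost every draw, every input yields a finite index and a codeword with $r>0$. Fix such a draw, any $(\mathbf x,\mathbf y)$, and any position $i$ with $(x_i,y_i)\in S_{XY}$.

Neither $x_i$ nor $y_i$ is overwritten, so $p(u_{1i}|x_i,q_i)>0$ and $p(u_{2i}|y_i,q_i)>0$. Thus $p(q_i,x_i,y_i,u_{1i},u_{2i})>0$. In Case 1, it follows that the relay does not overwrite position $i$, and that $p(w_i|u_{1i},u_{2i},q_i)>0$. Node A then knows $(q_i,x_i,u_{1i},w_i)$. In Case 2, node A subtracts $K_1$ from the broadcast integer and so knows $(x_i,u_{2i})$. In both cases Lemma 3 gives $f(x_i,y_i)$. Node B decodes symmetrically.

Almost every draw is therefore an unrestricted input scheme, and its rate triple lies in $\mathcal R_{(u)}$. This region is closed and convex, so it contains the average of these triples. It is also closed under increasing any coordinate. Letting $n\to\infty$ proves part (a). ∎

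*Proof of part (b).* Let $X$ and $Y$ be independent bits, each equal to 1 with probability $1/4$. Let $h$ be the binary entropy function, and let $f$ be AND or XOR. Both confusability graphs are then complete, which forces $U_1=\{X\}$ and $U_2=\{Y\}$. So the second term in the minimum is always $h(1/4)$. We identify $(U_1,U_2)$ with $(X,Y)$.

For AND, let $W$ be the level set of $f$ containing $(X,Y)$. This choice is admissible, and
$$I(W;U_1,U_2)=h(1/16)<h(1/4).$$

For XOR, any two pairs of different parity agree in one coordinate, so they are adjacent in $\widetilde G$. Every admissible $W$ therefore determines $X\oplus Y$, and
$$I(W;U_1,U_2)\ge H(X\oplus Y)=h(3/8)>h(1/4).$$
This proves part (b). ∎

## V. Conclusion

We reproved the zero-error broadcast rate and the unrestricted input inner bound of Ravi and Dey for finite-alphabet i.i.d. sources. Both constructions search a random list for the first entry that works. The codes are therefore correct by construction, and their rates follow from the mean of a geometric variable. In the broadcast problem, the maximum of the two conditional entropies appears because the union of two histograms has area at most 2.
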